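\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tcO}{\tilde{\mathcal{O}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kd}{k^{\Delta}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis of Thompson Sampling\\ with Preferential Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

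\begin{document}
\maketitle

\begin{abstract}
Preferential Feedback Thompson Sampling (PF-TS) draws two utility functions from a
Gaussian surrogate and asks for a comparison of their maximizers. Lazzaro, Buffelli,
Shiu and Vakili bound its regret by $\tcO(\beta_T(\delta)\sqrt{T\,\Gamma(T)})$ with
probability $1-2\delta$. We give a one-page proof of this bound, with explicit
constants. The idea is to subtract the two samples. Their common mean cancels, and
what remains is controlled by the uncertainty of the queried pair, so saturated
actions play no part. We also prove the confidence bound that the original analysis
imports. That bound needs a boundedness condition on the fitted utility, which its
source states and the original analysis omits. A two-action example shows that,
without the condition, the confidence bound and the finite-time regret bound can
both fail.
\end{abstract}

\section{INTRODUCTION}

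In Bayesian Optimization from Human Feedback (BOHF), a learner maximizes an unknown
utility while seeing only the outcomes of noisy comparisons between pairs of actions
\citep{pasztor2024,xu2024,kayal2025}. Thompson Sampling (TS) offers a symmetric way
to choose each pair: draw two plausible utilities independently and compare their
maximizers. \citet{lazzaro2026} study this rule, which they call PF-TS, for utilities
in a reproducing kernel Hilbert space (RKHS). Their Theorem~1 bounds the regret over
$T$ rounds by
\begin{equation}\label{eq:rate}
\tcO\big(\beta_T(\delta)\sqrt{T\,\Gamma(T)}\big)
\end{equation}
with probability greater than $1-2\delta$. Here $\beta_T(\delta)$ is a confidence
width and $\Gamma(T)$ is the maximum information gain.

The difficulty is that a query gives information about the pair that is played,
whereas regret is measured against an optimal action that may never be played.
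\citet{lazzaro2026} connect the two through a sequence of nine lemmas. For every
anchor action they define a set of saturated actions and an unsaturated action of
least variance. They bound the regret through this auxiliary action and then
transfer its variance to the played pair.

We connect the two directly. Let $x$ and $x'$ maximize the sampled utilities
$\tilde f^{(1)}$ and $\tilde f^{(2)}$, and let $x^\star$ maximize the true utility
$f$. The first sample is independent of $x'$, so with constant probability it
overestimates the gap between $x^\star$ and $x'$. When it does,
\begin{equation}\label{eq:idea}
f(x^\star)-f(x')\;\le\;\tilde f^{(1)}(x)-\tilde f^{(1)}(x')
\;\le\;(\tilde f^{(1)}-\tilde f^{(2)})(x)-(\tilde f^{(1)}-\tilde f^{(2)})(x').
\end{equation}
The right-hand side is the increment of a \emph{centered} Gaussian process across
the played pair, and a union bound controls it.

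\subsection{Contributions}

(i) We derive \eqref{eq:rate} from \eqref{eq:idea} in Theorem~\ref{thm:regret}. The
sampling rule, exploration scale and failure probability are those of
\citet{lazzaro2026}, and both finite and continuous domains are covered.

(ii) We prove the other ingredients too: the confidence bound with the original
$\beta_t(\delta)$, anchor independence, and the information-gain inequality. The
only probabilistic results we quote are Gaussian tail bounds, the Azuma--Hoeffding
inequality and the finite-dimensional self-normalized inequality.

(iii) We restore a missing hypothesis. \citet{lazzaro2026} take their confidence
bound from \citet{pasztor2024}, who assume that the fitted utility is bounded or
enforce this by projection. We use a mild form of that hypothesis
(Assumption~\ref{ass:fit}), which the learner can always enforce.
Proposition~\ref{prop:necessary} shows that it cannot simply be deleted. The
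argument in (i) does not use it, and applies to the unconstrained fit whenever the
confidence bound holds.

\subsection{Related Work}

\paragraph{Thompson Sampling with Scalar Feedback.}
The saturation argument of \citet{agrawal2013} was carried over to kernels by
\citet{chowdhury2017}, whom \citet{lazzaro2026} follow. \citet{abeille2017} avoid
saturation. They split the regret into a pessimism term and an estimation term, and
bound the former by conditioning on optimism; see also \citet{janz2024}. We take
from these works the principle that a constant probability of optimism suffices.
Comparing a sample with an independent copy is also a known device
\citep{zanette2020,abeille2025}. In those proofs the copy exists only in the
analysis. In PF-TS it selects the second action, which is why \eqref{eq:idea} ends
at the queried pair and has no estimation term.

\paragraph{Dueling Bandits.}
Selecting both actions by posterior sampling appears in \citet{wu2016} and, with
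Gaussian processes, in \citet{sui2017}. \citet{li2024} analyze two independent draws
from Feel-Good posteriors for linear utilities. \citet{wu2024} and
\citet{schlaginhaufen2025} bring the decomposition of \citet{abeille2017} to
preference-based reinforcement learning, comparing each new policy with the previous
one.

\paragraph{Confidence Bounds and Lower Bounds.}
Our proof of Lemma~\ref{lem:confidence} is the usual curvature argument for
generalized linear bandits \citep{filippi2010}, combined with the inequality of
\citet{abbasi2011}. The information-gain step is that of \citet{srinivas2010}. We
claim no novelty for either. \citet{takeno2026} give a two-action instance in which
a rare event traps scalar-feedback TS. Our example has a similar shape, but the trap
comes from the flat tails of the logistic link.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{sec:prelim}

This section recalls the model of \citet{lazzaro2026} in feature-space notation and
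proves the confidence bound. Fix a horizon $T$ and $\delta\in(0,1)$.

\subsection{BOHF Framework}

The utility $f:\cX\to\mathbb R$ has a maximizer $x^\star$. Write
$h(x,x')=f(x)-f(x')$ and $\mu(u)=(1+e^{-u})^{-1}$. In round $t$ the learner queries
$z_t=(x_t,x'_t)$ and receives $y_t\in\{0,1\}$, whose mean given everything before it
is $\mu(h(z_t))$. The regret is
\[
R(T)=\sum_{t=1}^T r_t,\qquad r_t=\frac{\rho(x_t)+\rho(x'_t)}{2},\qquad
\rho(x)=\mu\big(h(x^\star,x)\big)-\tfrac12 .
\]
Since $0<\dot\mu\le\frac14$, we have
\begin{equation}\label{eq:rho}
0\le\rho(x)\le\min\big\{\tfrac12,\ \tfrac14h(x^\star,x)\big\}.
\end{equation}

\subsection{Preliminaries and Assumptions}

Let $\cH_k$ be the RKHS of a known kernel $k$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a positive operator $V$, write
$\|g\|_V^2=\langle g,Vg\rangle$.

\begin{assumption}\label{ass:norm}
We have $f\in\cH_k$, $\|f\|\le B$, and $k(x,x)\le1$ for all $x\in\cX$.
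\end{assumption}

Put $\psi(x,x')=k(\cdot,x)-k(\cdot,x')$ and $\psi_t=\psi(z_t)$. Then
$h(z)=\langle f,\psi(z)\rangle$ and $\|\psi(z)\|\le2$. The dueling kernel is
$\kd(z,z')=\langle\psi(z),\psi(z')\rangle$.

As in the original analysis, both actions of round $t$ come from a finite
deterministic set $\cC_t\subseteq\cX$. Define
\[
x_t^\star\in\argmax_{x\in\cC_t}f(x),\qquad
\varepsilon_t=h(x^\star,x_t^\star),\qquad N=\max_{t\le T}|\cC_t|.
\]
There are two standard choices. If $\cX$ is finite, take $\cC_t=\cX$, so that
$\varepsilon_t=0$. If $\cX=[0,w]^d$, the bounded mixed derivatives of $k$ used by
\citet{lazzaro2026} give $\|\psi(x,x')\|\le G\|x-x'\|_1$ for a constant $G$. A
uniform grid with $\lceil BGwdt^2\rceil$ points per axis then has
$\varepsilon_t\le t^{-2}$ and $\log N=\cO(d\log T)$.

\subsection{Preference Prediction and Uncertainty}

Let $\lambda>0$, and let $\kappa$ be $\sup_z1/\dot\mu(h(z))$ or any upper bound on
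it. Set
\[
V_t=I+\frac1{\lambda\kappa}\sum_{i\le t}\psi_i\otimes\psi_i,\qquad
\kd_t(z,z')=\langle\psi(z),V_t^{-1}\psi(z')\rangle,\qquad
\sigma_t^2(z)=\kd_t(z,z).
\]
By the Woodbury identity, $\kd_t$ is the usual posterior covariance of $\kd$ with
noise variance $\lambda\kappa$. The maximum information gain and the confidence
width are the nondecreasing sequences
\[
\Gamma(t)=\sup_{z_1,\dots,z_t}\tfrac12\log\det V_t,\qquad
\beta_t=\beta_t(\delta)
=4B+2\sqrt{\tfrac{2\kappa}{\lambda}\big(\Gamma(t)+\log(1/\delta)\big)}.
\]
Given a closed convex set $\cG\subseteq\cH_k$ containing $f$, the predictor is
$h_t(z)=\langle f_t,\psi(z)\rangle$, where
\[
f_t=\argmin_{g\in\cG}\cL_t(g),\qquad
\cL_t(g)=\sum_{i\le t}\Big[\log\big(1+e^{\langle g,\psi_i\rangle}\big)
-y_i\langle g,\psi_i\rangle\Big]+\frac\lambda2\|g\|^2 .
\]
The choice $\cG=\cH_k$ gives the predictor of \citet{lazzaro2026}, because the
$\cH_{\kd}$-norm of a difference function is the least norm of a utility that
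induces it. The \emph{confidence event} $E$ is the event that, for all $0\le t<T$,
\begin{equation}\label{eq:conf}
|h_t(z)-h(z)|\le\beta_t\,\sigma_t(z)\qquad\text{for all }z\in\cX^2 .
\end{equation}

Lemma~1 of \citet{lazzaro2026} asserts that $\Pr(E)\ge1-\delta$, by reference to
Corollary~5 of \citet{pasztor2024}. That corollary rests on a standing hypothesis
made in Section~4 of the latter paper: the fit lies in the RKHS ball of radius $B$,
or is projected onto it. The hypothesis lets $\kappa$ control the slope of the link
at the fitted values as well as the true ones. We need this only up to a factor of
four.

\begin{assumption}\label{ass:fit}
For every $t<T$, the fit $f_t$ lies in
\[
\cG_\kappa=\big\{g\in\cH_k:\ \dot\mu\big(g(x)-g(x')\big)\ge\tfrac1{4\kappa}
\text{ for all }x,x'\in\cX\big\}.
\]
\end{assumption}

This places no restriction on the utility. Since $\dot\mu$ is even and unimodal,
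membership in $\cG_\kappa$ is an upper bound on $|g(x)-g(x')|$. Thus $\cG_\kappa$ is
closed and convex, and it contains $f$. The learner already uses $\kappa$, and can
guarantee the assumption by taking $\cG=\cG_\kappa$. Doing so leaves the
unconstrained fit unchanged whenever that fit lies in $\cG_\kappa$.

\begin{lemma}\label{lem:confidence}
Under Assumption~\ref{ass:norm}, with probability at least $1-\delta$, inequality
\eqref{eq:conf} holds at every $t<T$ for which $f_t\in\cG_\kappa$. In particular,
$\Pr(E)\ge1-\delta$ if Assumption~\ref{ass:fit} also holds.
\end{lemma}

\begin{proof}
Let $g=f_t-f$ and $S_t=\sum_{i\le t}(y_i-\mu(h(z_i)))\psi_i$, so that
$\nabla\cL_t(f)=\lambda f-S_t$. If $f_t\in\cG_\kappa$, the segment from $f$ to $f_t$
lies in $\cG_\kappa$, and on it
$\nabla^2\cL_t\succeq\lambda I+\frac1{4\kappa}\sum_{i\le t}\psi_i\otimes\psi_i
\succeq\frac\lambda4V_t$. Optimality of $f_t$ gives
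$\langle\nabla\cL_t(f_t),g\rangle\le0$. Using $V_t\succeq I$, we obtain
\[
\tfrac\lambda4\|g\|_{V_t}^2
\le\langle\nabla\cL_t(f_t)-\nabla\cL_t(f),g\rangle
\le\langle S_t-\lambda f,g\rangle
\le\big(\|S_t\|_{V_t^{-1}}+\lambda B\big)\|g\|_{V_t}.
\]
The sets $\cC_t$ are finite, so all the $\psi_i$ lie in a fixed finite-dimensional
subspace. Fact~\ref{fact:self} in Appendix~\ref{app:background} therefore gives
$\|S_t\|_{V_t^{-1}}^2\le\frac{\lambda\kappa}2(\Gamma(t)+\log(1/\delta))$ for all
$t<T$, with probability at least $1-\delta$. In that case
$\|g\|_{V_t}\le\beta_t$, and \eqref{eq:conf} follows by Cauchy--Schwarz.
\end{proof}

\section{THOMPSON SAMPLING WITH PREFERENTIAL FEEDBACK}

In each round $t=1,\dots,T$, the PF-TS algorithm of \citet{lazzaro2026} does the
following, with exploration scale $v_t=\beta_t(\delta)$ and an arbitrary anchor
$x_0\in\cX$.
\begin{enumerate}
\item Draw $\tilde h_t^{(1)}$ and $\tilde h_t^{(2)}$ independently from
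$\mathrm{GP}(h_{t-1},v_t^2\kd_{t-1})$.
\item Select $x_t\in\argmax_{x\in\cC_t}\tilde h_t^{(1)}(x,x_0)$ and
$x'_t\in\argmax_{x\in\cC_t}\tilde h_t^{(2)}(x,x_0)$, breaking ties by a fixed
ordering of $\cC_t$.
\item Query $z_t=(x_t,x'_t)$, observe $y_t$, and compute $h_t$ and $\kd_t$.
\end{enumerate}
Given the past, $x_t$ and $x'_t$ are independent and have the same distribution.

\section{ANALYSIS}

We record the effect of the anchor, state the regret bound, and then examine
Assumption~\ref{ass:fit}.

\subsection{Anchor independence}

\citet{lazzaro2026} observed that the anchor does not affect the selected actions.
We use the following form of their observation, proved in
Appendix~\ref{app:anchor}.

\begin{proposition}\label{prop:anchor}
Almost surely,
$\tilde h_t^{(j)}(x,x')=\tilde h_t^{(j)}(x,x_0)-\tilde h_t^{(j)}(x',x_0)$ for
$j=1,2$ and all $x,x'\in\cC_t$. Consequently,
\begin{equation}\label{eq:greedy}
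\tilde h_t^{(1)}(x_t^\star,x'_t)\le\tilde h_t^{(1)}(z_t)
\qquad\text{and}\qquad \tilde h_t^{(2)}(z_t)\le0 .
\end{equation}
\end{proposition}

\subsection{The regret of PF-TS}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:norm}, run PF-TS with $v_t=\beta_t(\delta)$ and any closed
convex $\cG\ni f$, for example $\cG=\cH_k$. Let $c=8/\log(1+4/(\lambda\kappa))$.
Outside an event of probability less than $\delta$, the confidence event $E$ implies
\begin{equation}\label{eq:main}
R(T)\le4\beta_T(\delta)\sqrt{c\,T\,\Gamma(T)\log(N^2T)}
+6\sqrt{T\log(1/\delta)}+2\sum_{t=1}^T\varepsilon_t+4 .
\end{equation}
Hence \eqref{eq:main} holds with probability greater than $1-2\delta$ whenever
$\Pr(E)\ge1-\delta$, and in particular under Assumption~\ref{ass:fit}. For both
choices of $\cC_t$ in Section~\ref{sec:prelim}, it gives
$R(T)=\tcO\big(\beta_T(\delta)\sqrt{T\,\Gamma(T)}\big)$.
\end{theorem}

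\paragraph{Proof sketch.}
Call a round \emph{good} if the first sample exceeds its mean by one standard
deviation at $(x_t^\star,x'_t)$, and the difference of the two samples is nowhere
unusually large. On $E$, inequality \eqref{eq:idea} bounds the regret of $x'_t$ in a
good round by $\beta_T\sigma_{t-1}(z_t)$, up to a logarithmic factor and the grid
error. By independence and symmetry, this regret accounts for about one eighth of
the total or more. The information gain bounds the sum of the $\sigma_{t-1}(z_t)$.
The full proof is in Appendix~\ref{app:regret}.

\begin{remark}
The proof uses the confidence bound once per round, on one side and at one pair.
Good rounds are defined without reference to $E$, so we never condition on that
event. The martingale increments are bounded by an absolute constant, so the term
$\sqrt{T\log(1/\delta)}$ carries no factor of $\beta_T$. The corresponding term in
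the explicit bound of \citet{lazzaro2026} does carry one.
\end{remark}

\subsection{The condition on the fit}

The next result is not needed for Theorem~\ref{thm:regret}. It explains why we state
Assumption~\ref{ass:fit}, and is proved in Appendix~\ref{app:necessary}.

\begin{proposition}\label{prop:necessary}
There is a two-action instance with $B=1$ on which PF-TS with $\cG=\cH_k$ satisfies
\[
\Pr\big(R(T)\ge T/30\big)\ge\sqrt\delta>2\delta
\qquad\text{and}\qquad \Pr(E)<1-\delta
\]
along a sequence of parameters $(T,\delta,\lambda)$ with $T\to\infty$ and
$\beta_T(\delta)\sqrt{T\,\Gamma(T)}\,\log^p(T/\delta)=o(T)$ for every fixed $p$. The
sequence can be chosen in either of two ways:
\begin{enumerate}
\item[(a)] $\lambda$ is any fixed positive number and $\delta\to0$;
\item[(b)] $\delta$ is an absolute constant and $\lambda=T^{-1/2}$.
\end{enumerate}
\end{proposition}

Thus Lemma~1 of \citet{lazzaro2026}, and the finite-time bound they derive from it,
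need some condition on the fit. The example does not exclude a purely asymptotic
bound for the unconstrained fit, with $\lambda$ and $\delta$ both fixed and
constants that depend on them arbitrarily. We do not prove such a bound. The
original argument does not establish one either, since it relies on that lemma.

\section{CONCLUSION}

In PF-TS, each sample prefers its own maximizer to the other's. The margin by which
it does so is at most the disagreement between the two samples on the queried pair.
That disagreement is centered Gaussian noise, whatever the error of the fit.
Together with a constant probability of optimism, this gives the regret bound of
\citet{lazzaro2026} with no saturated sets, auxiliary actions or comparison of
variances at different pairs.

\appendix
\section*{Appendix}

\section{Background Material}\label{app:background}

A standard normal variable $Z$ satisfies $\Pr(Z\ge1)>\frac18$ and
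$\Pr(Z>s)\le e^{-s^2/2}$ for $s\ge0$. We also use two martingale inequalities.

\begin{fact}[{\citealp[Theorem~1]{abbasi2011}}]\label{fact:self}
Let $(\mathcal A_t)$ be a filtration. Let $\psi_t\in\mathbb R^m$ be
$\mathcal A_{t-1}$-measurable, and let $\eta_t$ be $\mathcal A_t$-measurable with
$\EE[e^{s\eta_t}\mid\mathcal A_{t-1}]\le e^{s^2/8}$ for all real $s$. For
$\alpha>0$, put $V_t=I+\alpha^{-1}\sum_{i\le t}\psi_i\psi_i^\top$. With probability
at least $1-\delta$, for all $t\ge0$,
\[
\Big\|\sum_{i\le t}\eta_i\psi_i\Big\|_{V_t^{-1}}^2
\le\frac\alpha2\Big(\tfrac12\log\det V_t+\log(1/\delta)\Big).
\]
\end{fact}

In Lemma~\ref{lem:confidence} we take $\alpha=\lambda\kappa$ and
$\eta_t=y_t-\mu(h(z_t))$, and let $\mathcal A_{t-1}$ contain everything that
precedes $y_t$. The moment condition is Hoeffding's lemma for a centered Bernoulli
variable.

\begin{fact}[Azuma--Hoeffding; \citealp{hoeffding1963}]\label{fact:azuma}
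Let $D_1,\dots,D_T$ be adapted to $(\cF_t)$ and take values in a fixed interval of
length at most one. For $s\ge0$,
\[
\Pr\Big(\sum_{t=1}^T\big(D_t-\EE[D_t\mid\cF_{t-1}]\big)>s\Big)\le e^{-2s^2/T}.
\]
\end{fact}

\section{Proof of Proposition~\ref{prop:anchor}}\label{app:anchor}

Given the past, the variable
$\tilde h_t^{(j)}(x,x')-\tilde h_t^{(j)}(x,x_0)+\tilde h_t^{(j)}(x',x_0)$ has mean
$\langle f_{t-1},u\rangle$ and variance $v_t^2\|u\|^2_{V_{t-1}^{-1}}$, where
$u=\psi(x,x')-\psi(x,x_0)+\psi(x',x_0)=0$. It therefore vanishes almost surely,
simultaneously for the finitely many pairs in $\cC_t^2$. The two inequalities in
\eqref{eq:greedy} now follow from the definitions of $x_t$ and $x'_t$,
respectively. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\paragraph{Structure of the Proof.}
We bound the regret in good rounds, compare it with the total regret, and sum.

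Let $\cF_t$ be generated by the samples and labels of rounds $1,\dots,t$, and write
$\EE_t$ for expectation given $\cF_{t-1}$. Put $z_t^\star=(x_t^\star,x'_t)$ and
$\ell=2\sqrt{\log(N^2T)}$. Round $t$ is \emph{good} on the event $A_t=O_t\cap U_t$,
where
\begin{align*}
O_t&=\big\{\tilde h_t^{(1)}(z_t^\star)\ge h_{t-1}(z_t^\star)
      +v_t\sigma_{t-1}(z_t^\star)\big\},\\
U_t&=\big\{\tilde h_t^{(1)}(z)-\tilde h_t^{(2)}(z)\le\ell\,v_t\sigma_{t-1}(z)
      \text{ for all }z\in\cC_t^2\big\}.
\end{align*}

\subsection{Regret in a good round}

On $E\cap A_t$, we have
\[
h(z_t^\star)\;\le\;\tilde h_t^{(1)}(z_t^\star)\;\le\;\tilde h_t^{(1)}(z_t)
\;\le\;\tilde h_t^{(1)}(z_t)-\tilde h_t^{(2)}(z_t)
\;\le\;\ell\,v_t\,\sigma_{t-1}(z_t).
\]
The first inequality uses $E$, $O_t$ and $v_t\ge\beta_{t-1}$. The next two are
\eqref{eq:greedy}, and the last is $U_t$. Since
$h(x^\star,x'_t)=\varepsilon_t+h(z_t^\star)$, inequality \eqref{eq:rho} shows that,
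on $E$,
\begin{equation}\label{eq:good}
\rho(x'_t)\ind_{A_t}\le\tfrac14\big(\varepsilon_t+\ell\beta_T\,\sigma_{t-1}(z_t)\big).
\end{equation}

\subsection{Good rounds control the total regret}

Condition on $\cF_{t-1}$ and the second sample. This fixes $z_t^\star$ and leaves
the law of the first sample unchanged, so $O_t$ has conditional probability at least
$\frac18$. (The probability is one if $\sigma_{t-1}(z_t^\star)=0$.)

Given $\cF_{t-1}$ alone, $\tilde h_t^{(1)}(z)-\tilde h_t^{(2)}(z)$ is centered
Gaussian with variance $2v_t^2\sigma_{t-1}^2(z)$ for each fixed $z$. So $U_t$ fails
with probability at most $N^2e^{-\ell^2/4}=1/T$. Using $0\le\rho\le\frac12$, and
then the fact that $x_t$ and $x'_t$ have the same conditional law, we get
\[
\EE_t\big[\rho(x'_t)\ind_{A_t}\big]
\ge\tfrac18\EE_t[\rho(x'_t)]-\tfrac1{2T}=\tfrac18\EE_t[r_t]-\tfrac1{2T}.
\]
Thus $D_t=\frac18r_t-\rho(x'_t)\ind_{A_t}$ lies in $[-\frac12,\frac1{16}]$ and
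satisfies $\EE_t[D_t]\le\frac1{2T}$. Apply Fact~\ref{fact:azuma} with
$s=\frac34\sqrt{T\log(1/\delta)}$. Outside an event of probability at most
$\delta^{9/8}<\delta$,
\begin{equation}\label{eq:total}
R(T)\le8\sum_{t=1}^T\rho(x'_t)\ind_{A_t}+6\sqrt{T\log(1/\delta)}+4 .
\end{equation}

\subsection{Summing over the rounds}

The rank-one update of $V_{t-1}$ gives
$\det V_t=\big(1+\sigma_{t-1}^2(z_t)/(\lambda\kappa)\big)\det V_{t-1}$. Also
$\sigma_{t-1}^2\le4$, and concavity gives
$u\le\frac c2\log(1+u/(\lambda\kappa))$ for $0\le u\le4$. Hence
$\sum_t\sigma_{t-1}^2(z_t)\le\frac c2\log\det V_T\le c\,\Gamma(T)$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\sigma_{t-1}(z_t)\le\sqrt{c\,T\,\Gamma(T)} .
\end{equation}
Substituting \eqref{eq:good} and \eqref{eq:potential} into \eqref{eq:total} gives
\eqref{eq:main}. The statement with probability $1-2\delta$ follows by a union
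bound, using Lemma~\ref{lem:confidence} under Assumption~\ref{ass:fit}. \qed

\section{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

\paragraph{The instance.}
Take $\cX=\cC_t=\{a,b\}$, $k(x,x')=\ind\{x=x'\}$, $f(a)=1$, $f(b)=0$, $B=1$ and
$\kappa=1/\dot\mu(1)$. Then $\Gamma(T)=\frac12\log(1+2T/(\lambda\kappa))$. Call a
round \emph{informative} if $x_t\ne x'_t$. Other rounds change neither the fit nor
the covariance. After $m$ informative rounds, the variance at $(b,a)$ is
$2/(1+2m/(\lambda\kappa))$, which is at most $\lambda\kappa/m$ for $m\ge1$. If $b$
won all of them, the fitted value at $(b,a)$ is the minimizer $u_m$ of
$m\log(1+e^{-u})+\lambda u^2/4$. It satisfies
\begin{equation}\label{eq:um}
u_m\ge0,\qquad u_m(1+e^{u_m})=2m/\lambda .
\end{equation}

\paragraph{The trap.}
Generate the winners of successive informative rounds in advance, as an i.i.d.\ list
in which $b$ has probability $q=\mu(-1)$. Independently, draw i.i.d.\ standard
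normals $Z_t^{(j)}$ and set
\[
\tilde h_t^{(j)}(b,a)=h_{t-1}(b,a)+v_t\,\sigma_{t-1}(b,a)\,Z_t^{(j)} .
\]
For an integer $n\ge1$, put $\delta=q^{2n}/4$ and
$s=u_n\sqrt{n/(\lambda\kappa)}/\beta_T$. Let $W$ be the event that the first $n$
entries of the list equal $b$, so that $\Pr(W)=2\sqrt\delta$. Let $W'$ be the event
that all $2T$ normals exceed $-s$ and at least $T/3$ of the $Z_t^{(1)}$ are
positive. It is independent of $W$, and
\[
\Pr(W')\ge1-2Te^{-s^2/2}-e^{-T/18}.
\]

Suppose that $W\cap W'$ occurs. In any round that starts after exactly $n$
informative rounds, both samples are positive at $(b,a)$, so the query is $(b,b)$.
There are therefore at most $n$ informative rounds, and $b$ wins them all. By
\eqref{eq:um}, $h_{t-1}(b,a)\ge0$ throughout, so $x_t=b$ whenever $Z_t^{(1)}>0$.
Each such round has $r_t\ge\frac12(\mu(1)-\frac12)>\frac1{10}$, and so
$R(T)\ge T/30$. If $Te^{-s^2/2}\to0$, this has probability at least $\sqrt\delta$
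for all large $T$. Also $\sqrt\delta>2\delta$, since $\delta<\frac14$.

\paragraph{The parameters.}
For (a), fix $\lambda$, let $n\to\infty$, and take
$T=\lceil\exp((\log n)^{3/2})\rceil$. Then $\beta_T^2=\cO(n)$ and $u_n\sim\log n$, so
$s^2=\Omega(\log^2n)$ and $Te^{-s^2/2}\to0$. Moreover,
$\beta_T\sqrt{T\,\Gamma(T)}\log^p(T/\delta)\le n^{\cO(1)}\sqrt T=o(T)$.

For (b), fix $n>48\kappa^2$, take $\lambda=T^{-1/2}$, and let $T\to\infty$. Then
$u_n\sim\frac12\log T$ and $\lambda\beta_T^2\sim6\kappa\log T$. Hence
$s^2/2\sim n\log T/(48\kappa^2)$, and again $Te^{-s^2/2}\to0$. Here
$\beta_T\sqrt{T\,\Gamma(T)}=\cO(T^{3/4}\log T)$.

In both cases $c$ is bounded, so the right-hand side of \eqref{eq:main} is $o(T)$.
For large $T$, Theorem~\ref{thm:regret} then forces
$\Pr(E^c)\ge\sqrt\delta-\delta>\delta$. \qed

\end{document}
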